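# The Exact Limit of Training Data Reconstruction from Two-Layer ReLU Networks for Nearly Orthogonal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a trained neural network can reveal its training inputs. Experiments suggest a "law of data reconstruction": $n$ inputs in dimension $d$ become recoverable once the model has about $nd$ parameters. Existing guarantees, however, concern fixed features or require much wider networks. We determine the optimal reconstruction error for a two-layer ReLU network of width $m$, trained by gradient descent on nearly orthogonal data. From the change in the first-layer weights, the inputs can be recovered, up to order and sign, with normalized mean squared error $(1-m/n)_++o(1)$. For rotationally invariant data, no attack does better. The threshold is therefore $nd$ parameters with leading constant one, and below it every neuron leaks one example's worth of data. The result covers both the neural tangent and the mean-field parametrizations, and it is stable under perturbation of the weights. The attack is not computationally efficient.

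## 1 Introduction

Haim et al. (2022) showed that training images can be extracted from the weights of a ReLU classifier. This raises the question of how large a network must be before it gives away its training set. Loo et al. (2024) proved that reconstruction is possible at infinite width in the neural tangent kernel (NTK) regime. Iurada et al. (2025) proposed that the threshold is of order $nd$ parameters. They proved an identifiability result for smooth random features above $nd\log^2d$ parameters, given the span of the training features, and observed the same transition experimentally in trained networks. Tansley et al. (2026) gave finite-width guarantees from the trained parameters of a random feature model. With a trained hidden layer, the known guarantees need far larger widths: at least order $d^2$ for polynomial activations (Shen et al., 2026), and more than $n(d+2)$ for analytic activations with weight decay toward the initialization (Tansley and Cartis, 2026). To our knowledge, it has remained open whether the law holds for a trained ReLU network, and how much a network below the threshold reveals.

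We answer both questions for nearly orthogonal data. Our starting point is a technique from the study of benign overfitting. Meng, Zou and Cao (2023) showed that the set of filters memorizing a given noise vector stays fixed throughout training. They then compared the loss derivative of each example with an autonomous scalar recursion, which they call a *virtual sequence*. Their purpose was to bound test error on XOR data. We use the same comparison to show that the weight change is approximately a random binary matrix times the data matrix, and then undo this product.

We make three contributions.

1. We construct an attack with error $(1-m/n)_++o(1)$. In particular, $n$ neurons suffice to recover almost all of $n$ inputs, up to sign. Both layers may be trained, and neither weight decay nor exact stationarity is needed.
2. We prove a matching lower bound for all attacks. We also show that, in the standard parametrizations and at these widths, an attacker who does not know the initialization does no better than guessing zero.
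3. We combine virtual sequence comparison with a maximal inequality. In the NTK parametrization with polynomial training time, the comparison then applies to Gaussian inputs once $d\gg n\log^2n$. The analysis of Meng et al. (2023) requires $d$ to be at least quadratic in $n$.

Section 2 sets up the problem, Section 3 states the results, and Section 4 explains the method. Section 5 lists what remains open. Complete proofs are in the appendix.

### 1.1 Additional Related Works

**Privacy attacks based on implicit bias.** Smorodinsky et al. (2024) proved that membership inference succeeds against two-layer ReLU networks on nearly orthogonal data. Their reconstruction guarantee is for one-dimensional inputs. Refael et al. (2025) showed that the optimality conditions used by Haim et al. (2022) need not identify the data.

**Gradient inversion.** Wang et al. (2023) recover a batch from one gradient of a wide network by tensor decomposition. Kariyappa et al. (2023) and Dimitrov et al. (2024) treat the gradient of a linear layer as a linear mixture of the inputs, and Li et al. (2024) relate it to the hidden subset sum problem. We take the same view of an entire training run, and we allow fewer mixtures than inputs.

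**Binary matrix factorization.** Slawski et al. (2013) and Kueng and Tropp (2019) recover a tall binary factor from its column span. When $m<n$ that span carries no information, so we use the Gram matrix instead. Barbier et al. (2025) predicted, by methods of statistical physics, that a discrete factor of extensive rank is recoverable from a Gram matrix with small enough Gaussian noise. We need a statement of this kind for arbitrary small perturbations. Our proof borrows the coin-weighing argument of Erdős and Rényi (1963), and the use of characteristic functions from independent component analysis (e.g., Goyal et al., 2014).

### 1.2 Notation

All parameters may depend on $n$, and all limits are as $n\to\infty$. We write $a\ll b$ for $a=o(b)$, and "with high probability" for probability tending to one. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. A sign matrix has entries $\pm1$. The symbol $\Pi$ always denotes a signed permutation matrix, and $H$ is the binary entropy in nats.

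## 2 Reconstructing Training Data from Two-Layer ReLU Networks

The training set is $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, and $X$ is the matrix with rows $x_i$. The network is
$$
f(W,a,x)=\frac1m\sum_{r=1}^m a_r\,\sigma(\langle w_r,x\rangle),\qquad \sigma(z)=\max\{z,0\},
$$
where $m$ is even and $W$ has rows $w_r$. We initialize $a_r^{(0)}=(-1)^r$ and draw $w_r^{(0)}\sim N(0,\sigma_0^2I_d)$ independently of each other and of the data.

We run $T$ steps of gradient descent on the logistic loss
$$
\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(W,a,x_i)}\big),
$$
with the convention $\sigma'(0)=0$. The learning rate is $\eta$ for $W$ and $\lambda\eta$ for $a$, where $\lambda\ge0$. The choice $\lambda=0$ fixes the second layer. Put
$$
h=\frac{\eta}{nm},\qquad \tau=\log(hT).
$$

**Definition 2.1.** An *attack* is a possibly randomized measurable map that receives $W^{(0)}$, $W^{(T)}$ and $a^{(T)}$ and returns $\widehat X\in\mathbb R^{n\times d}$. It may depend on the hyperparameters and the two class sizes. Its error is
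$$
\operatorname{Err}(\widehat X)=\frac1n\min_\Pi\|X-\Pi\widehat X\|_F^2 .
$$

Our inputs have norm $1+o(1)$, so the guess $\widehat X=0$ has error $1+o(1)$. The minimum over $\Pi$ ignores the order and signs of the inputs. Iurada et al. (2025) also encounter a sign ambiguity for ReLU. Access to the initialization is assumed by Loo et al. (2024) and Tansley et al. (2026) as well, and Theorem 3.3 shows that it is necessary here.

## 3 Main Results

**Condition 3.1.**

1. The width satisfies $m/n\to\alpha\in(0,\infty]$ and $\log m\ll n$.
2. The learning rates and training time satisfy $h\le1$, $\tau\to\infty$ and $\lambda n(\sigma_0+\tau)^2\to0$.
3. The inputs satisfy $\|XX^\top-I_n\|\le\varepsilon$, where $\varepsilon\log n\to0$ and $\varepsilon\tau\sqrt n\ll\sigma_0$.
4. One of the following holds.
   - *Lazy regime:* $\tau\ll\sigma_0\ll\tau\sqrt m$.
   - *Rich regime:* $\sigma_0\ll\tau$, and each class has $(1/2+o(1))n$ examples.

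Training moves preactivations by order $\tau$. This is much less than their initial size in the lazy regime and much more in the rich regime.

To see what the condition covers, take standard Gaussian inputs, first-layer weights of variance $1/d$, output multiplier $c_m$, and a common learning rate for both layers. Rescaling the inputs by $d^{-1/2}$ gives our model with
$$
\sigma_0=mc_m,\qquad \lambda=\frac1{\sigma_0^2d},\qquad \varepsilon=O(\sqrt{n/d}).
$$
Assume item 1, $h\le1$ and $\tau\to\infty$. The NTK parametrization $c_m=m^{-1/2}$ then satisfies Condition 3.1 if $\tau\ll\sqrt m$ and $d\gg n(\log^2n+\tau^2)$. The mean-field parametrization $c_m=1/m$ satisfies it if the classes are balanced and $d\gg n^2\tau^2$.

### 3.1 What an Attack Can Recover

**Theorem 3.2.** Consider any sequence of training sets satisfying Condition 3.1, and fix $\xi>0$. There is an attack, using only $W^{(T)}-W^{(0)}$, such that the following hold with high probability over the initialization.

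1. All but $o(n)$ examples are fitted with margin $(1+o(1))\tau$.
2. The attack achieves $\operatorname{Err}(\widehat X)\le(1-\alpha)_++\xi$.
3. The same error bound holds if each row of $W^{(T)}-W^{(0)}$ is first altered by an arbitrary vector of norm at most $\zeta_n\tau\sqrt n$, for any given $\zeta_n\to0$.

A typical row of $W^{(T)}-W^{(0)}$ has norm $\Theta(\tau\sqrt n)$, so item 3 allows any vanishing relative error. Letting $\xi$ tend to zero slowly gives error $(1-\alpha)_++o(1)$. For $m\ge n$, all but $o(n)$ inputs are therefore recovered, up to sign, to within distance $o(1)$.

For comparison, Tansley and Cartis (2026) prove global identifiability at width $m>n(d+2)$, and local identifiability at width $n^2$ when $d\ge n-1$. Their results give exact recovery for general inputs, with an analytic activation and an exact stationary point. Theorem 3.2 restricts the inputs and allows a vanishing error. In return it applies to the iterates of plain gradient descent on a ReLU network, at a width smaller than their global bound by a factor of $d$.

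### 3.2 What No Attack Can Recover

Call a random training set *rotationally invariant* if $(XO,y)$ and $(X,y)$ have the same law for every orthogonal matrix $O$. Isotropic Gaussian inputs are an example, with labels that are independent of the inputs or given by a uniformly oriented teacher.

**Theorem 3.3.** Suppose the training set is rotationally invariant and satisfies Condition 3.1 with high probability. Fix $\xi>0$.

1. If $n\ll d$, every attack has $\operatorname{Err}(\widehat X)\ge(1-\alpha)_+-\xi$ with high probability.
2. If $m(1+\tau/\sigma_0)^2\ll d$, every attack that is not given $W^{(0)}$ has $\operatorname{Err}(\widehat X)\ge1-\xi$ with high probability.

Together, the two theorems show that the optimal error converges to $(1-\alpha)_+$. Vanishing error is possible exactly when $md\ge(1-o(1))nd$. For finite $\alpha$, the hypothesis of item 2 holds in both Gaussian examples above.

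## 4 Overview of Proof Technique

**Virtual sequence comparison.** Let $p_{ri}=(-1)^ry_i$ and $z_{ri}=\langle w_r^{(0)},x_i\rangle$. As in the decomposition of Cao et al. (2022), we write
$$
w_r^{(t)}-w_r^{(0)}=\sum_{i=1}^n p_{ri}\,\rho_{ri}^{(t)}x_i. \tag{4.1}
$$
Define a binary pattern $D$ and its density $q$ by
$$
\begin{aligned}
D_{ri}&=\mathbf 1\{z_{ri}>0\}, & q&=1/2 &&\text{in the lazy regime},\\
D_{ri}&=\mathbf 1\{z_{ri}>0,\ p_{ri}=1\}, & q&=1/4 &&\text{in the rich regime}.
\end{aligned}
$$
Neurons that stay active on an example receive nearly the same coefficient from it, namely its accumulated loss derivative. We compare this quantity with one virtual sequence that is common to all examples.

**Proposition 4.1.** Assume Condition 3.1, and fix $I\subseteq[m]$ with $|I|=\Theta(n)$. With high probability, item 1 of Theorem 3.2 holds and
$$
\sum_{r\in I}\sum_{i=1}^n\Big(\rho_{ri}^{(T)}-\frac\tau qD_{ri}\Big)^2=o(\tau^2n^2).
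$$

The comparison needs a bound on the interaction between examples at all times simultaneously. An operator norm bound controls only one time. The coefficients are monotone in time, and the next lemma uses this to lose only a logarithm.

**Lemma 4.2.** Let $E\in\mathbb R^{n\times n}$, and let $0\le c^{(0)}\le\dots\le c^{(t)}$ coordinatewise in $\mathbb R^n$. With $\Lambda=1+\lceil\log_2n\rceil$,
$$
\Big(\sum_{i}\max_{s\le t}\,(Ec^{(s)})_i^2\Big)^{1/2}\le\Lambda\,\|E\|\,\|c^{(t)}\| .
$$

**Recovering the activation pattern.** After centering, Proposition 4.1 gives the attacker a matrix $Y\approx SU$. Here $S$ is a uniformly random sign matrix, and the rows of $U$ are orthonormal and close to the inputs up to sign. The unknown $U$ disappears from the Gram matrix $(SU)(SU)^\top=SS^\top$.

**Proposition 4.3.** Fix $\alpha\in(0,1]$ and $\theta_0\in(0,1)$. Let $S$ be a uniform $k\times n$ sign matrix, with $k\le n$ and $k/n\to\alpha$. There are a constant $\delta_0>0$ and deterministic sets $\mathcal T_n$ of sign matrices of norm at most $3\sqrt n$ with the following property. With high probability, $S\in\mathcal T_n$ and, for all $S'\in\mathcal T_n$,
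$$
\|S'S'^\top-SS^\top\|_F\le\delta_0n^{3/2}\quad\Longrightarrow\quad\min_\Pi\|S'\Pi-S\|_F\le\theta_0n .
$$

There are too many candidates $S'$ for a direct union bound. We first show that a few rows of a candidate nearly determine the others. This leaves only $e^{cn^2}$ possibilities for its upper half, with $c$ as small as we wish. The independent lower half of $S$ then eliminates every wrong possibility.

**Recovering the inputs.** Once $S$ is known approximately, ridge regression recovers the part of $U$ that $S$ does not annihilate.

**Proposition 4.4.** Let $S$ be as in Proposition 4.3 and fix $\xi>0$. There are $\delta>0$ and a map $Y\mapsto\widehat U$ with the following property. With high probability, for all $U\in\mathbb R^{n\times d}$ with $UU^\top=I_n$ and all $Y$ with $\|Y-SU\|_F\le\delta n$,
$$
\min_\Pi\|U-\Pi\widehat U\|_F^2\le(1-\alpha+\xi)n .
$$

## 5 Conclusions

For nearly orthogonal data, the law of data reconstruction holds for trained two-layer ReLU networks, and the optimal error is $(1-m/n)_+$ in the limit. Our attack searches over sign matrices and takes exponential time. We do not know whether an efficient attack reaches the same error. We have also not treated the crossover $\sigma_0\asymp\tau$, strongly correlated inputs, or recovery of every input together with its sign.

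## Appendix A. Coefficient Decomposition and Iterations

Let $g(z)=1/(1+e^z)$. Write $z_{ri}^{(t)}=\langle w_r^{(t)},x_i\rangle$ and $\tilde a_r^{(t)}=(-1)^ra_r^{(t)}$, so that $\tilde a_r^{(0)}=1$. The margin and accumulated loss derivative of example $i$ are
$$
\Gamma_i^{(t)}=\frac1m\sum_r\tilde a_r^{(t)}p_{ri}\,\sigma(z_{ri}^{(t)}),\qquad A_i^{(t)}=h\sum_{s<t}g(\Gamma_i^{(s)}).
$$
Summing the gradient updates gives (4.1) with
$$
\rho_{ri}^{(t)}=h\sum_{s<t}\tilde a_r^{(s)}g(\Gamma_i^{(s)})\,\mathbf 1\{z_{ri}^{(s)}>0\}. \tag{A.1}
$$
The updates of the second layer give
$$
|\tilde a_r^{(t)}-1|\le\lambda\sum_iA_i^{(t)}\max_{s<t}|z_{ri}^{(s)}|. \tag{A.2}
$$
With $E=XX^\top-I_n$, the preactivations are
$$
z_{ri}^{(t)}=z_{ri}+p_{ri}\rho_{ri}^{(t)}+u_{ri}^{(t)},\qquad u_{ri}^{(t)}=\sum_jE_{ij}\,p_{rj}\,\rho_{rj}^{(t)}. \tag{A.3}
$$
Finally, put
$$
\psi_{ri}^{(t)}=p_{ri}\big[\sigma(z_{ri}+p_{ri}\rho_{ri}^{(t)})-\sigma(z_{ri})\big].
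$$
Whenever $\rho_{ri}^{(t)}\ge0$, we have $0\le\psi_{ri}^{(t)}\le\rho_{ri}^{(t)}$.

## Appendix B. Concentration

We use four standard facts.

- **(F1)** For $S$ as in Proposition 4.3, $\|S\|\le3\sqrt n$ with high probability. The empirical eigenvalue distribution of $S^\top S/n$ converges weakly, in probability, to a Marchenko–Pastur law with mass exactly $1-\alpha$ at zero (Bai and Silverstein, 2010).
- **(F2)** Let $b^{(j)}$ be $b\in\{\pm1\}^n$ with coordinate $j$ flipped. If $\sum_j(\phi(b)-\phi(b^{(j)}))^2\le v$ for all $b$, then for uniform $b$ each of the events $\pm(\phi-\mathbb E\phi)\ge t$ has probability at most $e^{-t^2/v}$ (Boucheron et al., 2013, Chapter 5).
- **(F3)** For $1\ll k\ll N$, the singular values of a $k\times N$ standard Gaussian matrix are $\sqrt N+O(\sqrt k)$ with high probability (Vershynin, 2018). A uniform unit vector $v\in\mathbb R^N$ satisfies $\mathbb P(|v_1|\ge t)\le2e^{-Nt^2/2}$ (Ball, 1997).
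- **(F4)** The ordered vectors of singular values of two matrices $M,M'$ are at Euclidean distance at most $\|M-M'\|_F$ (Mirsky, 1960).

Set
$$
\omega=\frac{9\varepsilon\tau\sqrt n}{\sigma_0},\qquad \nu=72\lambda n\tau(\sigma_0+\tau).
$$
Condition 3.1 gives $\omega\to0$, $\nu\to0$ and $\nu\sigma_0\ll\tau$. Call a pair $(r,i)$ *regular* if
$$
|z_{ri}|>\omega\sigma_0+9\tau\quad\text{(lazy regime)},\qquad \omega\sigma_0<|z_{ri}|\le\sqrt{\sigma_0\tau}\quad\text{(rich regime)}.
$$

**Lemma B.1.** In the setting of Proposition 4.1, the following hold with high probability. The $o(\cdot)$ terms are deterministic and uniform in $i$.

1. $\sum_iz_{ri}^2\le4\sigma_0^2n$ for every $r$, and $\frac1m\sum_r|z_{ri}|\le\sigma_0$ for every $i$.
2. $\sum_i(\Gamma_i^{(0)})^2=o(\tau^2n)$.
3. For every $i$, at least $m/5$ neurons have $p_{ri}=1$ and $z_{ri}>\omega\sigma_0$. Also $\frac1m\sum_rD_{ri}=q+o(1)$.
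4. For every $i$, the fraction of $r$ for which $(r,i)$ is not regular is $o(1)$, both in $[m]$ and in $I$.

*Proof.* The vectors $(z_{ri})_{i\le n}$ are independent with law $N(0,\sigma_0^2XX^\top)$. Item 1 follows from Gaussian concentration and a union bound, using $\log m\ll n=O(m)$ and $\sqrt{2/\pi}<1$.

Since $\sum_rp_{ri}=0$, the variable $\Gamma_i^{(0)}$ has mean zero. Its variance is at most $2\sigma_0^2/m=o(\tau^2)$, so Markov's inequality gives item 2.

In items 3 and 4, the expected fractions are $1/4-o(1)$, $q$ and $o(1)$, respectively. Hoeffding's inequality and a union bound over $i$ complete the proof. ∎

## Appendix C. Coefficient Analysis

### C.1 Preliminary Lemmas

*Proof of Lemma 4.2.* For $\gamma\in(0,1)$ let $J_s(\gamma)=\{j:c_j^{(s)}>\gamma c_j^{(t)}\}$. Write $c_J$ for $c^{(t)}$ with the coordinates outside $J$ set to zero. Then
$$
c^{(s)}=\int_0^1c_{J_s(\gamma)}\,d\gamma .
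$$
By Minkowski's inequality, it suffices to prove the bound for the vectors $c_{J_s(\gamma)}$ with $\gamma$ fixed.

We use the dyadic argument of Rademacher and Menshov. The sets $J_s(\gamma)$ increase with $s$, so after reordering coordinates they are initial segments of $[n]$. Each initial segment is a disjoint union of dyadic blocks, with at most one block of each of $\Lambda$ lengths. For the blocks $J$ of one length,
$$
\sum_i\max_J(Ec_J)_i^2\le\sum_J\|Ec_J\|^2\le\|E\|^2\|c^{(t)}\|^2 .
$$
The triangle inequality over the lengths gives the claim. ∎

The next lemma is the form of the comparison of Meng et al. (2023) that we need.

**Lemma C.1.** Let $\kappa\in[1/6,1]$ and $e_0\ge0$. Define the virtual sequence by $V^{(0)}=0$ and $V^{(t+1)}=V^{(t)}+hg(\kappa V^{(t)})$. It is increasing, and $\kappa V^{(T)}=\tau+O(1)$. Moreover:

1. If $\Gamma_i^{(s)}\ge\kappa A_i^{(s)}-e_0$ for all $s<t$, then $A_i^{(t)}\le V^{(t)}+e_0/\kappa$.
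2. If $\Gamma_i^{(s)}\le\kappa A_i^{(s)}+e_0$ for all $s<t$, then $A_i^{(t)}\ge V^{(t)}-e_0/\kappa$.

*Proof.* Put $v_t=\kappa V^{(t)}\ge0$. Since $x\le e^x-1\le2x$ on $[0,1]$,
$$
e^{v_{t+1}}-e^{v_t}=e^{v_t}\big(e^{\kappa hg(v_t)}-1\big)\in[\kappa h/2,\ 2\kappa h].
$$
Summing over $t$ gives $v_T=\tau+O(1)$.

The map $\Phi(x)=x+hg(\kappa x)$ is increasing because $|g'|\le1/4$. As $g$ is decreasing, the hypothesis of item 1 gives
$$
A_i^{(s+1)}-e_0/\kappa\le\Phi\big(A_i^{(s)}-e_0/\kappa\big).
$$
Item 1 follows by induction. Item 2 follows in the same way from $A_i^{(s+1)}+e_0/\kappa\ge\Phi(A_i^{(s)}+e_0/\kappa)$. ∎

### C.2 Scale of the Coefficients

For the rest of Appendix C, we work on the event of Lemma B.1 and take $n$ large.

**Lemma C.2.** There are numbers $e_i\ge0$ with $\sum_ie_i^2=o(\tau^2n)$ such that, for all $r$, $i$ and $s\le T$,
$$
\|A^{(s)}\|\le8\tau\sqrt n,\qquad |\tilde a_r^{(s)}-1|\le\nu, \tag{C.1}
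$$
$$
0\le\rho_{ri}^{(s)}\le(1+\nu)A_i^{(s)},\qquad |u_{ri}^{(s)}|\le\omega\sigma_0, \tag{C.2}
$$
$$
\Big|\Gamma_i^{(s)}-\frac1m\sum_r\psi_{ri}^{(s)}\Big|\le e_i+2\nu A_i^{(s)}. \tag{C.3}
$$
Moreover, $A_i^{(T)}\le7\tau+6e_i$ and $\|W^{(T)}X^\top\|_F\le9(\sigma_0+\tau)\sqrt{mn}$.

*Proof.* The bounds (C.1) hold at $s=0$. Suppose they hold for all $s\le t$, where $t\le T$.

By (A.1), $\rho_{ri}^{(s)}$ is nondecreasing for $s\le t$ and obeys the first bound in (C.2). Hence $\|\rho_{r\cdot}^{(s)}\|\le9\tau\sqrt n$. Cauchy–Schwarz then gives $|u_{ri}^{(s)}|\le9\varepsilon\tau\sqrt n=\omega\sigma_0$. By (A.3) and Lemma B.1,
$$
\Big(\sum_i\max_{s\le t}|z_{ri}^{(s)}|^2\Big)^{1/2}\le(2\sigma_0+9\tau+\omega\sigma_0)\sqrt n\le9(\sigma_0+\tau)\sqrt n. \tag{C.4}
$$

Define
$$
e_i=|\Gamma_i^{(0)}|+\frac1m\sum_r\max_{s\le t}|u_{ri}^{(s)}|+2\nu\sigma_0 .
$$
For each $r$, apply Lemma 4.2 to the matrix $E\operatorname{diag}(p_{r\cdot})$. The middle term, viewed as a vector in $i$, then has norm at most $9\Lambda\varepsilon\tau\sqrt n$. Thus $\sum_ie_i^2=o(\tau^2n)$, uniformly in $t$.

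Replacing every $\tilde a_r^{(s)}$ by $1$ changes $\Gamma_i^{(s)}$ by at most
$$
\frac\nu m\sum_r|z_{ri}^{(s)}|\le2\nu\big(\sigma_0+A_i^{(s)}\big).
$$
Deleting the terms $u_{ri}^{(s)}$ changes the result by at most $\frac1m\sum_r|u_{ri}^{(s)}|$. What remains is $\Gamma_i^{(0)}+\frac1m\sum_r\psi_{ri}^{(s)}$. This proves (C.3) for $s\le t$.

A neuron with $p_{ri}=1$ and $z_{ri}>\omega\sigma_0$ is active on $x_i$ at all times $s\le t$. For such a neuron, $\psi_{ri}^{(s)}=\rho_{ri}^{(s)}\ge(1-\nu)A_i^{(s)}$. There are at least $m/5$ of them, and all other $\psi_{ri}^{(s)}$ are nonnegative. Therefore
$$
\Gamma_i^{(s)}\ge A_i^{(s)}/6-e_i\qquad(s\le t).
$$
If $t<T$, Lemma C.1 with $\kappa=1/6$ gives $A_i^{(t+1)}\le7\tau+6e_i$. Hence $\|A^{(t+1)}\|\le8\tau\sqrt n$. Then (A.2), (C.4) and Cauchy–Schwarz give $|\tilde a_r^{(t+1)}-1|\le\nu$.

This closes the induction. The numbers $e_i$ are nondecreasing in $t$, so the lemma follows by taking $t=T$. ∎

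### C.3 Proof of Proposition 4.1

Choose $\zeta\to0$ such that $\sum_ie_i^2\le\zeta^3\tau^2n$, and call $i$ *good* if $e_i\le\zeta\tau$. At most $\zeta n$ indices are not good. For good $i$ and all $s\le T$, we have $A_i^{(s)}\le8\tau$ and $0\le\psi_{ri}^{(s)}\le\rho_{ri}^{(s)}\le9\tau$.

We claim that, uniformly over good $i$, regular pairs $(r,i)$ and $s\le T$,
$$
\rho_{ri}^{(s)}=D_{ri}A_i^{(s)}+o(\tau),\qquad \psi_{ri}^{(s)}=D_{ri}A_i^{(s)}+o(\tau). \tag{C.5}
$$

- *Lazy regime.* Both $z_{ri}^{(s)}$ and $z_{ri}+p_{ri}\rho_{ri}^{(s)}$ have the sign of $z_{ri}$. Hence $\psi_{ri}^{(s)}=\rho_{ri}^{(s)}$, and (A.1) gives (C.5).
- *Rich regime, $p_{ri}=1$.* If $z_{ri}>\omega\sigma_0$, the neuron is always active on $x_i$. If $z_{ri}<-\omega\sigma_0$, induction with (A.3) shows that it is never active. In both cases $\psi_{ri}^{(s)}=\rho_{ri}^{(s)}$, and (A.1) gives (C.5).
- *Rich regime, $p_{ri}=-1$.* Here $D_{ri}=0$. The coefficient $\rho_{ri}$ grows only while it is below $z_{ri}+\omega\sigma_0$, and by at most $2$ per step. Hence $\rho_{ri}^{(s)}\le\sqrt{\sigma_0\tau}+\omega\sigma_0+2=o(\tau)$.

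For a good example, the pairs that are not regular form an $o(1)$ fraction, and each contributes $O(\tau)$. Combining (C.3), (C.5) and Lemma B.1 gives
$$
\Gamma_i^{(s)}=qA_i^{(s)}+o(\tau),
$$
uniformly over good $i$ and $s\le T$. Both parts of Lemma C.1 now apply with $\kappa=q$. They give $A_i^{(T)}=(1+o(1))\tau/q$, and so $\Gamma_i^{(T)}=(1+o(1))\tau$. This is item 1 of Theorem 3.2.

By (C.5) and item 4 of Lemma B.1, the good indices contribute $o(\tau^2n^2)$ to the sum in the proposition. The remaining indices contribute at most
$$
|I|\sum_{i\text{ not good}}(14\tau+12e_i)^2=o(\tau^2n^2).\qquad∎
$$

## Appendix D. Recovery of the Pattern and the Inputs

### D.1 Preliminary Lemmas

Call a sign matrix $M$ with $n$ columns *$(\gamma,c)$-separating* if $\|Mb-Mb'\|\ge cn$ whenever $b,b'\in\{\pm1\}^n$ differ in at least $\gamma n$ coordinates. Adding rows or decreasing $c$ preserves this property. For such an $M$, with $\gamma\le1/2$, and for any vector $v$,
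$$
\#\{b\in\{\pm1\}^n:\|Mb-v\|<cn/2\}\le e^{H(\gamma)n}, \tag{D.1}
$$
because this set has Hamming diameter less than $\gamma n$.

**Lemma D.1.** For $\beta,\gamma\in(0,1)$ there is $c(\beta,\gamma)>0$ such that a uniform $l\times n$ sign matrix with $l\ge\beta n$ is $(\gamma,c(\beta,\gamma))$-separating with high probability.

*Proof.* Fix $v\in\{0,\pm1\}^n$ with at least $\gamma n$ nonzero entries. The coordinates of $Mv$ are independent. Each is supported on a lattice of spacing two and has atoms of size at most $(\gamma n)^{-1/2}$. For fixed $t>0$ and large $n$, each therefore lies in $[-t\sqrt n,t\sqrt n]$ with probability at most $2t/\sqrt\gamma$.

The probability that at least half of them do so is at most $(8t/\sqrt\gamma)^{l/2}$. This is at most $4^{-n}$ for small $t=t(\beta,\gamma)$. By a union bound over at most $3^n$ vectors, with high probability $\|Mv\|\ge t\sqrt{\beta/2}\,n$ for all of them. Apply this to $v=(b-b')/2$. ∎

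For $l\times n$ sign matrices $M$ and $M'$, say that $M'$ *$\theta$-covers* $M$ if all but at most $\theta n$ columns of $M$ have inner product of absolute value at least $(1-\theta)l$ with some column of $M'$.

**Lemma D.2.** For $\alpha\in(0,1]$ and $\theta\in(0,1)$ there is $c_*\in(0,1]$ with the following property. Suppose $l\ge\alpha n/3$, $\|M\|,\|M'\|\le3\sqrt n$, and $M'$ does not $\theta$-cover $M$. Then there are sets $\mathcal B,\mathcal B'\subseteq\{\pm1\}^n$, each of size at most $2^ne^{-c_*n}$, such that
$$
\|Mb-M'b'\|\ge c_*n\qquad\text{for all }b\notin\mathcal B,\ b'\notin\mathcal B'.
$$

*Proof.* Put $N=M^\top M/l$, $N'=M^\top M'/l$ and $K=27/\alpha$. Both matrices have entries in $[-1,1]$ and norm at most $K$. Define
$$
F(v)=\sum_{i=1}^n\cos\Big(\frac\pi{2l}(M^\top v)_i\Big).
$$
Its Lipschitz constant is at most $\frac\pi{2l}\sqrt n\,\|M\|\le K$.

Let $b$ be uniform on $\{\pm1\}^n$. Since $N_{ii}=1$,
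$$
\mathbb EF(Mb)=\sum_i\prod_j\cos(\pi N_{ij}/2)=0 .
$$
In the corresponding formula for $\mathbb EF(M'b)$, every product is nonnegative. More than $\theta n$ rows of $N'$ have all entries smaller than $1-\theta$ in absolute value. Choose $C_\theta$ such that $\cos(\pi x/2)\ge e^{-C_\theta x^2}$ for $|x|\le1-\theta$. Each row of $N'$ has norm at most $K$, so
$$
\mathbb EF(M'b)\ge c_2n,\qquad c_2=\theta e^{-C_\theta K^2}.
$$

Let $\phi(b)$ be either $F(Mb)$ or $F(M'b)$, regarded as a function on $\mathbb R^n$. Then $\|\nabla\phi\|\le2K\sqrt n$ and $|\partial_j^2\phi|\le3K^2$ everywhere. By Taylor's theorem,
$$
\sum_j\big(\phi(b)-\phi(b^{(j)})\big)^2\le\sum_j\big(2|\partial_j\phi(b)|+6K^2\big)^2\le104K^4n .
$$
Take
$$
\mathcal B=\{b:F(Mb)\ge c_2n/3\},\qquad \mathcal B'=\{b:F(M'b)\le2c_2n/3\}.
$$
By (F2), each has density at most $\exp(-c_2^2n/(936K^4))$. Outside these sets, $F(M'b')-F(Mb)\ge c_2n/3$, and so $\|Mb-M'b'\|\ge c_2n/(3K)$. The lemma holds with $c_*=c_2^2/(936K^4)$. ∎

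### D.2 Proof of Proposition 4.3

Choose constants in the following order.

1. Let $\gamma_0=\theta_0^2/8$ and $c_0=c(\alpha/3,\gamma_0)$.
2. Let $\theta>0$ satisfy $\theta(6+324/c_0^2)\le\theta_0^2/2$, and take $c_*$ from Lemma D.2.
3. Let $\beta=\alpha c_*/100$, and choose $\gamma\in(0,1/2)$ with $H(\gamma)\le\beta$.
4. Let $c_1=\min\{c(\beta,\gamma),c_*\}$ and $\delta_0=\min\{c_1\sqrt\beta/2,\sqrt\theta\}$.

Put $l=\lfloor k/2\rfloor$. For any matrix, subscript $1$ denotes its first $l$ rows, subscript $2$ its remaining rows, and subscript $0$ its first $\lceil\beta n\rceil$ rows. Let $\mathcal T_n$ consist of the $k\times n$ sign matrices $S'$ such that $\|S'\|\le3\sqrt n$ and $S'_0$ is $(\gamma,c_1)$-separating.

By (F1), Lemma D.1 and Hoeffding's inequality, the following hold with high probability:

- $S\in\mathcal T_n$;
- $S_1$ is $(\gamma_0,c_0)$-separating;
- distinct columns of $S_1$ have inner product less than $l/2$ in absolute value.

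Call $S'\in\mathcal T_n$ *consistent* if $\|S'S'^\top-SS^\top\|_F\le\delta_0n^{3/2}$. We will use twice that a matrix of Frobenius norm at most $\delta_0n^{3/2}$ has at most $\beta n$ columns of norm $c_1n/2$ or more.

**Step 1: a short list for the upper half.** Let $\mathcal L$ be the set of $l\times n$ sign matrices $M'$ such that $\|M'\|\le3\sqrt n$, $M'_0$ is $(\gamma,c_1)$-separating, and
$$
\|M'_0M'^\top-S_0S_1^\top\|_F\le\delta_0n^{3/2}.
$$
This list depends only on $S_1$. It contains $S'_1$ for every consistent $S'$.

To count it, first choose $M'_0$, in at most $2^{\lceil\beta n\rceil n}$ ways. Write $m'_r$ and $s_r$ for the rows of $M'$ and $S$. All but at most $\beta n$ indices $r\le l$ satisfy $\|M'_0m'_r-S_0s_r\|<c_1n/2$. There are at most $2^n2^{\beta n^2}$ choices for the exceptional indices and their rows. By (D.1), each other row has at most $e^{H(\gamma)n}$ possible values. Hence $|\mathcal L|\le e^{3\beta n^2}$ for large $n$.

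**Step 2: elimination by the lower half.** Condition on $S_1$, and assume $\|S_1\|\le3\sqrt n$ and that $S_0$ is $(\gamma,c_1)$-separating. Fix $M'\in\mathcal L$ that does not $\theta$-cover $S_1$, and let
$$
\mathcal G=\{b\in\{\pm1\}^n:\|S_1b-M'b'\|<c_1n/2\text{ for some }b'\in\{\pm1\}^n\}.
$$
By Lemma D.2, any such pair has $b\in\mathcal B$ or $b'\in\mathcal B'$. By (D.1), each $b'$ is paired with at most $e^{\beta n}$ vectors $b$. Therefore
$$
2^{-n}|\mathcal G|\le e^{-c_*n}(1+e^{\beta n})\le e^{-c_*n/2}.
$$

If a consistent $S'$ has $S'_1=M'$, then $\|S_1S_2^\top-M'S_2'^\top\|_F\le\delta_0n^{3/2}$. So at least $k-l-\beta n\ge\alpha n/4$ rows of $S_2$ lie in $\mathcal G$. These rows are uniform and independent of each other and of $S_1$. This event therefore has probability at most $2^ne^{-\alpha c_*n^2/8}$.

Since $3\beta<\alpha c_*/8$, a union bound over $\mathcal L$ shows that, with high probability, $S'_1$ $\theta$-covers $S_1$ for every consistent $S'$.

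**Step 3: matching the columns.** Fix a consistent $S'$. If one column of $S'_1$ covered two columns of $S_1$, those two would have absolute inner product at least $(1-2\theta)l\ge l/2$. This is excluded. The covering therefore gives a partial matching of columns, which we extend to a signed permutation $\Pi$.

Replace $S'$ by $S'\Pi$, which leaves its Gram matrix and norm unchanged. Matched columns of $S_1$ and $S_1'$ are at squared distance at most $2\theta l$, and the others at most $4l$. Thus $\|S'_1-S_1\|_F^2\le6\theta n^2$, and
$$
\|S_1(S_2-S'_2)^\top\|_F\le\delta_0n^{3/2}+\|S'_1-S_1\|_F\|S'_2\|\le9\sqrt\theta\,n^{3/2}.
$$
As $S_1$ is $(\gamma_0,c_0)$-separating, at most $81\theta n/c_0^2$ rows of $S_2-S'_2$ have $\gamma_0n$ or more nonzero entries. Consequently
$$
\|S'-S\|_F^2\le\big(6\theta+324\theta/c_0^2+4\gamma_0\big)n^2\le\theta_0^2n^2.\qquad∎
$$

### D.3 Proof of Proposition 4.4

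For $\mu>0$ let $\chi(x)=\mu/(x^2+\mu)$, which is $\mu^{-1/2}$-Lipschitz. Let $\mathbf s(S)\in\mathbb R^n$ list the singular values of $S/\sqrt n$, padded with zeros. By (F1) and dominated convergence, we can fix $\mu$ so that, with high probability,
$$
\|\chi(\mathbf s(S))\|^2\le(1-\alpha+\xi/2)n .
$$
Choose $\theta_0\in(0,1)$ with
$$
\big(\sqrt{1-\alpha+\xi/2}+2\theta_0/\sqrt\mu\big)^2\le1-\alpha+\xi .
$$
Take $\delta_0$ and $\mathcal T_n$ from Proposition 4.3, and put $\delta=\min\{\delta_0/12,\theta_0\}$.

Given $Y$, let $(\widehat S,U')$ minimize $\|Y-\widehat SU'\|_F$ subject to $\widehat S\in\mathcal T_n$ and $U'U'^\top=I_n$. Return
$$
\widehat U=(\widehat S^\top\widehat S+\mu nI_n)^{-1}\widehat S^\top Y .
$$

The pair $(S,U)$ is feasible, so $\|\widehat SU'-SU\|_F\le2\delta n$. Both products have norm at most $3\sqrt n$, which gives
$$
\|\widehat S\widehat S^\top-SS^\top\|_F\le12\delta n^{3/2}\le\delta_0n^{3/2}.
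$$
By Proposition 4.3, $\|\widehat S\Pi-S\|_F\le\theta_0n$ for some $\Pi$. Replacing $\widehat S$ by $\widehat S\Pi$ replaces $\widehat U$ by $\Pi^\top\widehat U$, so we may assume $\Pi=I_n$.

Now $Y=\widehat SU+R$ with $\|R\|_F\le2\theta_0n$, and
$$
\widehat U-U=-\mu n(\widehat S^\top\widehat S+\mu nI_n)^{-1}U+(\widehat S^\top\widehat S+\mu nI_n)^{-1}\widehat S^\top R .
$$
The first term has Frobenius norm $\|\chi(\mathbf s(\widehat S))\|$. By (F4), this is at most $\|\chi(\mathbf s(S))\|+\theta_0\sqrt{n/\mu}$. The second term has Frobenius norm at most $\|R\|_F/(2\sqrt{\mu n})\le\theta_0\sqrt{n/\mu}$. The choice of $\theta_0$ completes the proof. ∎

## Appendix E. Proof of Theorem 3.2

Item 1 is part of Proposition 4.1. For items 2 and 3, the attack works on blocks $(I,J)$ of neurons and examples.

- In the lazy regime there is one block, with $J=[n]$ and $I=[\min\{m,n\}]$.
- In the rich regime there is one block for each $j\in\{\pm1\}$. Here $J=\{i:y_i=j\}$, and $I$ consists of the first $\min\{m/2,|J|\}$ neurons with $(-1)^r=j$.

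In every block, $|I|\le|J|$ and $|I|/|J|\to\min\{\alpha,1\}$. For $r\in I$, we have $D_{ri}=\mathbf 1\{z_{ri}>0\}$ if $i\in J$, and $D_{ri}=0$ otherwise. The attacker needs only $I$ and $|J|$.

Let $\bar X=(XX^\top)^{-1/2}X$. Its rows $\bar x_i$ are orthonormal, and $\|X-\bar X\|\le\varepsilon$. Hence
$$
S_{ri}=\operatorname{sign}\langle w_r^{(0)},\bar x_i\rangle\qquad(r\in I,\ i\in J)
$$
is a uniform sign matrix. The probability that $D_{ri}\ne(1+S_{ri})/2$ is the angle between $x_i$ and $\bar x_i$ divided by $\pi$, which is $O(\varepsilon)$. With high probability there are $o(n^2)$ such pairs in the block.

Let $U$ have rows $y_i\bar x_i$ for $i\in J$, and let $Y_0$ have rows $(-1)^r(w_r^{(T)}-w_r^{(0)})$ for $r\in I$. By (4.1) and Proposition 4.1,
$$
\Big\|Y_0-\frac\tau{2q}(S+\mathbf 1\mathbf 1^\top)U\Big\|_F=o(\tau n).
$$
The alteration in item 3 adds at most $\zeta_n\tau n$ to the left side, so the estimate holds in that case too.

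Let $Q$ be the orthogonal projection onto the complement of $\mathbf 1\in\mathbb R^{|I|}$. The attacker computes $Y=(2q/\tau)QY_0$. Since $Q$ removes only one direction, $\|S-QS\|_F\le\|S\|=O(\sqrt n)$. Therefore $\|Y-SU\|_F=o(n)$.

Proposition 4.4, applied with $|J|$ columns and accuracy $\xi/2$, recovers $U$ up to a signed permutation with squared error at most $((1-\alpha)_++\xi/2)|J|$. Let $\widehat X$ be the outputs of the blocks stacked together. As $\|X-\bar X\|_F^2\le\varepsilon^2n$, we obtain $\operatorname{Err}(\widehat X)\le(1-\alpha)_++\xi$ for large $n$. ∎

## Appendix F. Proof of Theorem 3.3

Item 1 is trivial for $\alpha\ge1$, so in both items we may assume $m+n\ll d$. Let $M$ stack the first-layer matrices given to the attacker. These are $W^{(0)}$ and $W^{(T)}$ in item 1, and $W^{(T)}$ alone in item 2. Let $P$ project onto the row space of $M$, and put $P^\perp=I_d-P$.

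**The attacker is confined to the row space.** Replacing $(X,W^{(0)})$ by $(XO,W^{(0)}O)$ replaces $W^{(T)}$ by $W^{(T)}O$ and leaves $a^{(T)}$ unchanged. Thus $(X,M,y,a^{(T)})$ and $(XO,MO,y,a^{(T)})$ have the same law for every orthogonal $O$.

Condition on $(M,y,a^{(T)})$ and on the attacker's randomness, which fixes $\widehat X$. The conditional law of $X$ is invariant under the orthogonal maps that fix every row of $M$. So, when $P^\perp x_i\ne0$, its direction is uniform on the unit sphere of a space of dimension at least $d-2m\ge d/2$.

By (F3) and a union bound over $n^2$ pairs, with high probability
$$
\langle P^\perp x_i,P^\perp\widehat x_j\rangle^2\le\frac{12\log n}d\,\|P^\perp x_i\|^2\|P^\perp\widehat x_j\|^2\qquad\text{for all }i,j.
$$
It follows that $\|x_i\pm\widehat x_j\|^2\ge(1-o(1))\|P^\perp x_i\|^2$ for all $i,j$. Since $\|X\|_F^2\ge(1-\varepsilon)n$,
$$
\operatorname{Err}(\widehat X)\ge1-\frac1n\|XP\|_F^2-o(1). \tag{F.1}
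$$

**Item 1.** Write $P=P_0+P_1$, where $P_0$ projects onto the row space of $W^{(0)}$ and $P_1$ is an orthogonal projection of rank at most $m$. The initialization is isotropic and independent of $X$, so
$$
\mathbb E\big[\|XP_0\|_F^2\mid X\big]=\frac md\|X\|_F^2 .
$$
Hence $\|XP_0\|_F^2=o(n)$ with high probability. Also $\|XP_1\|_F^2\le m\|X\|^2\le(1+\varepsilon)m$. Substituting into (F.1) gives $\operatorname{Err}(\widehat X)\ge1-m/n-o(1)$.

**Item 2.** By (4.1), $W^{(T)}$ and $W^{(0)}$ agree on the orthogonal complement of the inputs, which has dimension $d-n$. By (F3), the least singular value of $W^{(T)}$ is therefore at least $\sigma_0\sqrt d/2$ with high probability. Lemma C.2 now gives
$$
\|XP\|_F^2\le\frac{4\|W^{(T)}X^\top\|_F^2}{\sigma_0^2d}\le\frac{324\,mn\,(1+\tau/\sigma_0)^2}d=o(n).
$$
Substituting into (F.1) completes the proof. ∎
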